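# The Cost of the Exact Maximum Likelihood Estimate in the Crossed Logistic GLMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a generalized linear mixed model (GLMM) with crossed random effects is a high-dimensional integral, and many algorithms have been proposed to reach its exact maximizer. We determine when this can be done efficiently for the logistic model with two crossed random intercepts, one continuous covariate and a fixed box of parameter values. For any recursively enumerable class of designs closed under deleting cells and subjects, with any number of observations per cell, the maximum likelihood estimate (MLE) can be computed in time polynomial in the data size and the number of digits if and only if the designs have bounded treewidth, provided FPT ≠ W[1]. For complete tables and lattices, the exponent of the running time is linear in the treewidth, and this is optimal under the exponential time hypothesis (ETH). When each random effect enters a bounded number of observations, the problem is still NP-hard. Under Gap-ETH, accuracy ε then costs at least a fixed power of 1/ε, so the algebraic convergence of stochastic approximation cannot be replaced by geometric convergence. These lower bounds hold for data whose MLE is unique and nondegenerate, and they apply to algorithms that never evaluate the likelihood. Finally, on worst-case designs, evaluating the likelihood to high precision remains hard for data simulated from the model, unless NP ⊆ BPP.

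## 1 Introduction

The difficulty of fitting a GLMM depends on how the random effects are shared among the observations. Three situations are typical.

- **Nested studies.** In the lung cancer data of Booth and Hobert (1999), each observation has a study effect and a group-within-study effect. The likelihood factors into small integrals.
- **Mating experiments.** In the salamander data of McCullagh and Nelder (1989), each female meets several males and each male meets several females. The integral does not factor within an experiment.
- **Large cross-classifications.** When many raters score many items, one integral may involve every random effect in the study.

Chang (2007) sought the exact MLE in such models, with an error bound after finitely many steps. His stationary stochastic approximation algorithm has error of order $t^{-1/2}$ after $t$ steps when the objective is quadratic. This raises a question about the estimate itself. Can some algorithm, perhaps one that avoids the integral altogether, produce its digits quickly?

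We study this question in the language of the mating experiment. Observation $j=1,\dots,n$ pairs female $f(j)$ with male $m(j)$, and

$$\operatorname{logit}\Pr(Y_j=1\mid u)=\beta_0+\beta_1x_j+u_{f(j)}+u_{m(j)}. \tag{1.1}$$

The responses are independent given the effects. The effects are independent, $N(0,\sigma_f^2)$ for females and $N(0,\sigma_m^2)$ for males. The covariates are rational numbers in $[-1,1]$. The parameter $\theta=(\beta_0,\beta_1,\sigma_f,\sigma_m)$ ranges over a fixed box $\Theta\subset\mathbb R^2\times[0,\infty)^2$ with rational endpoints and nonempty interior. Write $L$ for the marginal likelihood and $\ell=\log L$.

The *design graph* has a vertex for each of the $q\le2n$ animals and an edge, or *cell*, for each observed pair. A cell may hold several observations. To *compute the MLE to $b$ bits* means to return $\tilde\theta\in\Theta$ with

$$\ell(\tilde\theta)\ge\max_\Theta\ell-2^{-b}. \tag{1.2}$$

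The *size* $s$ of the problem is $b$ plus the length of the data in bits.

Our results are as follows.

1. For designs of treewidth $k$, the MLE can be computed in time $s^{O(k)}$ (Theorem 1).
2. No recursively enumerable, subgraph-closed class of designs with unbounded treewidth admits a polynomial algorithm, unless FPT = W[1]. Under ETH, the exponent $O(k)$ is optimal for tables and lattices (Theorem 2).
3. With a bounded number of observations per animal, the problem is NP-hard. Under Gap-ETH it has no algorithm with cost $\operatorname{poly}(s)\,\varepsilon^{-c}$, where $\varepsilon=2^{-b}$ and $c>0$ is a constant (Theorem 3).
4. Unless NP ⊆ BPP, no polynomial algorithm evaluates $\ell$ to $b$ bits on every such design, even if it may fail with probability $n^{-2}$ on data simulated from (1.1) (Theorem 4).

All the lower bounds concern high precision, and all use the continuous covariate.

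Section 2 reviews earlier work and Section 3 states the complexity results that we use. Section 4 contains the theorems and their proofs. Section 5 returns to the examples, and Section 6 lists open questions. Two appendices hold the analytic lemmas. Throughout, $c$ and $C$ are positive constants that may depend on $\Theta$, or on a fixed parameter value, and may change from line to line.

## 2 A Review of Likelihood Computation

### 2.1 Approximation and Quadrature

Laplace-type methods such as penalized quasi-likelihood (Breslow and Clayton, 1993) are fast, but they maximize a different function. Product quadrature is accurate, but its cost is exponential in $q$. Ogden (2015) integrates out one effect at a time, so that the cost is governed by the treewidth of the dependence graph. Theorem 1 is a version of her method with a bit-complexity bound and a global maximization step. We claim little novelty for it.

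Deterministic schemes for other high-dimensional integrals are given by Gamarnik and Smedira (2024) and Barvinok (2026), under smallness conditions on the interactions.

### 2.2 Methods That Avoid Exact Integration

Monte Carlo EM (Booth and Hobert, 1999) and stochastic approximation (Chang, 2007) replace the integral by simulation. The integrand of (1.1) is log-concave. Hence the integration algorithm of Lovász and Vempala (2006), combined with a grid on $\Theta$, achieves (1.2) with high probability in time polynomial in $s$ and $1/\varepsilon$.

Zhang (2024) proposes to reach the exact MLE without computing the likelihood. Since such routes are conceivable, a lower bound for the integral would not settle the question. The lower bound must apply to the maximizer.

### 2.3 Hardness Results

As the variances tend to infinity, $L$ becomes the probability of a polyhedral cone. Exact evaluation of such probabilities is #P-hard (Brightwell and Winkler, 1991; Dittmer and Pak, 2020). That limit says nothing directly about a fixed parameter box, or about the MLE.

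Bounded treewidth is known to be necessary for constraint problems and for discrete graphical models with arbitrary potentials (Grohe, Schwentick and Segoufin, 2001; Chandrasekaran, Srebro and Harsha, 2008). We follow those papers in using grid minors. Their reductions do not apply to (1.1), where every potential is log-concave and depends only on a sum of two effects.

Polynomial interpolation as a reduction goes back to Valiant (1979). Its use for average-case hardness is due to Lipton (1991); see Aaronson and Arkhipov (2013) and Gamarnik and Kızıldağ (2021) for real-valued inputs. We know of no earlier hardness theorem for the MLE in (1.1).

## 3 A Review of Hard Problems

We use standard hypotheses; see Cygan et al. (2015) for background and for the definition of treewidth.

- **FPT ≠ W[1]** says that a $k$-clique in an $N$-vertex graph cannot be found in time $g(k)N^{O(1)}$ for any computable $g$.
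- **ETH** says that 3-SAT requires time exponential in the number of variables.
- **Gap-ETH** says the same of distinguishing satisfiable formulas with linearly many clauses from those in which a fixed fraction of the clauses must fail (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Fact 1** (Robertson and Seymour, 1986). For each $k$, every graph of sufficiently large treewidth has the $k\times k$ grid as a minor.

In *grid labelling*, each edge of the $k\times k$ grid carries a set of permitted pairs from $\{1,\dots,N\}^2$. One must label the vertices so that every edge receives a permitted pair. This problem contains Grid Tiling.

**Fact 2** (Chen et al., 2006; Cygan et al., 2015, Chapter 14). Grid labelling is W[1]-hard with parameter $k$. Under ETH, neither grid labelling nor $k$-clique can be solved in time $g(k)N^{o(k)}$ for any computable $g$.

**Fact 3** (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). There are constants $\Delta_0$ and $0<\gamma<1$ for which the following problem is NP-hard. Given an integer $K$ and a graph with $M$ edges and degrees at most $\Delta_0$, decide whether the maximum cut is at least $K$ or at most $K-\gamma M$. The reductions from gap 3-SAT have linear size. Hence under Gap-ETH this problem, with a suitable $\gamma$, requires time $2^{\Omega(M)}$.

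## 4 The Cost of the Exact MLE

We first give the algorithm for bounded treewidth. We then show that an MLE routine can be used to evaluate likelihood ratios, and that likelihood ratios at nearby covariate values determine integrals that are far from log-concave. The lower bounds follow from these two steps.

### 4.1 Motivating Example

Consider a cell with one success at covariate $x$ and one failure at $-x$. Let $\eta=\beta_0+u_f+u_m$. Apart from a known factor, the cell contributes

$$\frac1{2\cosh\eta+a},\qquad a=2\cosh(\beta_1x).$$

Real data give only $a\ge2$, and the contribution is then log-concave. The integral, however, is analytic in $a$. Accurate values for $a\ge2$ therefore determine it at other values of $a$.

The product of two such contributions, continued to a suitable pair of complex conjugate values of $a$, has two sharp peaks in $\eta$. It imposes a discrete choice on the random effects. Thus the late digits of a log-concave likelihood carry information about a combinatorial problem.

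### 4.2 Designs of Bounded Treewidth

**Theorem 1.** *If the design graph has treewidth at most $k$, where $k\ge1$, then $\ell(\theta)$ and the MLE can be computed deterministically to $b$ bits in time $s^{O(k)}$.*

*Proof.* By Lemma A.1, $L\ge2^{-Cn}$. It therefore suffices to work with absolute error $2^{-B}$ in $L$, where $B=C(n+b)$.

Write each effect as its standard deviation times a standard normal variable. In any one of these variables, the conditional likelihood is holomorphic in a strip of fixed width, where it is bounded by $2^n$ (Lemma A.1).

The trapezoidal rule with step $h$, applied to a function holomorphic in the strip $|\operatorname{Im}z|<a$, has error at most $2A/(\exp(2\pi a/h)-1)$. Here $A$ bounds the integral of the modulus along horizontal lines, and the function is assumed to vanish at infinity in the strip (Trefethen and Weideman, 2014, Theorem 5.1). Take $h=c/B$ and discard the nodes beyond $C\sqrt B$. This gives a positive rule for the normal density with $O(B^{3/2})$ nodes and error at most $2^{-2B}$.

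Replacing the $q$ integrals one at a time gives a finite sum $\tilde L$ with $|\tilde L-L|\le2^{-B}$ on $\Theta$. A tree decomposition of width at most $2k+1$ can be found in time $2^{O(k)}q$ (Korhonen, 2021). Variable elimination along it evaluates $\tilde L$ in time $s^{O(k)}$.

It remains to maximize. Since the nodes are $O(\sqrt B)$, the function $\tilde L$ is holomorphic and bounded by $2^{n+1}$ within distance $c/\sqrt B$ of $\Theta$. Cover $\Theta$ by $O(B^2)$ boxes whose sides are smaller than this distance by a large constant factor. Apply Lemma A.2 in each coordinate. On each box this yields a rational polynomial of degree $O(B)$ within $2^{-B}$ of $\tilde L$.

Systems of polynomial inequalities in four real variables are decidable in polynomial time (Renegar, 1992). Bisection, first on the value and then on the coordinates, therefore finds a point within $2^{-B}$ of the maximum of each polynomial. The best of these points satisfies (1.2). ∎

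The proof is unchanged for any fixed number of covariates.

### 4.3 From the MLE to the Likelihood

Call a connected data set *small* if it has at most two observations. Write $\ell(\theta;x)$ to display the covariate vector.

**Proposition 1.** *There is a rational point $\theta^*$ in the interior of $\Theta$, with $\beta_1^*\neq0$, that has the following property. For any data set,*

$$\ell(\theta^*;x)-\ell(\theta^*;0)$$

*can be computed within $2^{-b}$ in polynomial time, using polynomially many calls for the MLE to $O(b+\log n)$ bits.*

*Each call consists of the given data, with covariates multiplied by some $t\in(0,1]$, together with $O(n^3)$ small components. In each call the MLE is unique and interior, and the Hessian there is negative definite.*

*Proof.* **Step 1: the score.** Lemma B.1 supplies a calibration data set made of small components. Its covariates depend on a vector $v\in\mathbb R^4$, and its log-likelihood is $h(\theta,v)$. The function $h(\cdot,0)$ has a unique maximizer $\theta'$, which is interior and nondegenerate. The matrix

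$$J_0=-(\nabla^2h)^{-1}\partial_v\nabla h,\quad\text{evaluated at }(\theta',0),$$

is invertible. Here $\nabla$ acts on $\theta$.

Adjoin $\nu=Cn^3$ independent copies of the calibration data to the given data. The total log-likelihood, divided by $\nu$, is $h(\theta,v)+\ell(\theta)/\nu$. By Lemma A.1, the second term is as small as we please in $C^2(\Theta)$ when $C$ is large.

Hence, for $v$ in a fixed ball $|v|\le\rho$, the total log-likelihood has a unique nondegenerate maximizer $\hat\theta(v)$ near $\theta'$. It falls below its maximum by at least $c|\theta-\hat\theta(v)|^2$ throughout $\Theta$. A call to $b'$ bits thus returns $\hat\theta(v)$ within $O(2^{-b'/2})$.

By the implicit function theorem, $\partial_v\hat\theta$ is close to $J_0$. Choose a rational matrix $J$ near $J_0$, then $\rho$ small, then a rational $\theta^*$ near $\theta'$, and then $C$ large. These choices do not depend on the data, and they ensure

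$$\|I-J^{-1}\partial_v\hat\theta(v)\|\le\tfrac12\quad(|v|\le\rho),\qquad |J^{-1}(\hat\theta(0)-\theta^*)|\le\rho/4.$$

The map

$$v\mapsto v-J^{-1}\{\hat\theta(v)-\theta^*\}$$

is then a contraction of the ball into the concentric ball of radius $3\rho/4$. Its fixed point $v^*$ satisfies $\hat\theta(v^*)=\theta^*$. Iterating $O(b')$ times, with one call per iteration, gives $v^*$ within $O(2^{-b'/2})$.

The likelihood equation at $v^*$ reads

$$\nabla\ell(\theta^*)=-\nu\,\nabla h(\theta^*,v^*).$$

The right side can be computed by Theorem 1 and finite differences. We thus obtain the score of the given data within $O(n^32^{-b'/2})$.

**Step 2: integration.** Let $G(t)=\ell(\theta^*;tx)$. The model depends on $\beta_1$ and $x$ only through their product, so

$$G'(t)=\frac{\beta_1^*}{t}\,\frac{\partial\ell}{\partial\beta_1}(\theta^*;tx).$$

Step 1 evaluates this for $t\in(0,1]$.

A complex change of at most $c/n$ in $t$ multiplies the conditional likelihood by a number within $1/2$ of one, uniformly in the effects (Lemma A.1). Hence $G'$ is holomorphic and $O(n)$ within distance $c/(2n)$ of $[0,1]$.

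Divide $[0,1]$ into $O(n)$ intervals. On each, after rescaling, apply Lemma A.2 with $R=3$, $\rho=1$ and $O(b+\log n)$ nodes, and integrate the interpolating polynomial. This gives $G(1)-G(0)$ within $2^{-b}$, with $b'=O(b+\log n)$. ∎

**Remark 1.** The reduction needs only an approximation to the unique maximizer. The lower bounds below therefore also apply to computing the digits of the MLE on these well-posed data sets. If the MLE routine is randomized and succeeds with probability $2/3$, the coordinatewise median of repeated runs can be used. Theorems 2 and 3 thus extend to randomized algorithms under the randomized forms of their hypotheses.

### 4.4 Perturbing the Covariates

Fix a rational $\theta$ with $\beta_1\ne0$ and positive variances. Put $U_f=\beta_0+u_f$ and $U_m=-u_m$. For a cell $e=(f,m)$ with $y_e$ successes, let

$$\eta_e=U_f-U_m,\qquad w_e=\exp(\eta_e).$$

For a family $Q=(Q_e)$ of polynomials with no zeros on $[0,\infty)$, define

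$$I(Q)=E\prod_e\frac{w_e^{y_e}}{Q_e(w_e)}.$$

For a list of covariates $x=(x_1,\dots,x_D)$, let $Q_x(w)=\prod_i\{1+\exp(\beta_1x_i)w\}$. If $Q_e$ is the polynomial of the covariates in cell $e$, then

$$L(\theta)=\exp\Big(\beta_1\sum_jy_jx_j\Big)I(Q). \tag{4.1}$$

The next result shows that these polynomials can be perturbed in every direction.

**Proposition 2.** *There is $c_0\in(0,1/2]$, depending only on $\beta_1$, with the following property. Let $x_1,\dots,x_D\in[-1,1]$ be at distance at least $\delta$ from each other and from $\pm1$. Let $R$ be a real polynomial of degree at most $D$ whose coefficients are at most $(c_0\delta)^D$ in absolute value. Then*

$$Q_x-R=\{1-R(0)\}\,Q_{x'}\quad\text{with }|x_i'-x_i|<\delta/4\text{ for all }i.$$

*Proof.* Consider the points $w=-\exp\{-\beta_1(x_i\pm\delta/4)\}$. At each of them, every factor of $Q_x$ has modulus at least $c\delta$, while $|R|\le(Cc_0\delta)^D$. For small $c_0$, the polynomials $Q_x-R$ and $Q_x$ therefore have the same sign at these points.

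So $Q_x-R$ has a root in each of $D$ disjoint intervals, and these are all its roots. The constant factor is found at $w=0$. ∎

The new covariates are $\delta/2$-separated, so bisection computes them in time polynomial in $D$, $\log(1/\delta)$ and the number of digits. Rounding them is harmless by Lemma A.1.

Call $Q$ *admissible* if each $Q_e$ is a product of polynomials of the kind in Proposition 2, one for each group in a partition of the observations of the cell. Take $\theta=\theta^*$ and put $L_0=L(\theta^*;0)$. By (4.1) and Proposition 1:

> **(∗)** For admissible $Q$, an MLE routine yields $I(Q)/L_0$ with relative error $2^{-b}$, using calls to $O(b+\log n)$ bits.

The number $L_0$ is unknown. It is the same for all $Q$ with the same design and responses, and it lies in $[2^{-Cn},1]$.

### 4.5 Designs of Unbounded Treewidth

A *difference system* on a connected bipartite graph assigns to each edge $e=(f,m)$ a set $A_e\subset\{-N,\dots,N\}$. A solution is a choice of integers $z_v$ with $z_f-z_m\in A_e$ for every edge.

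**Proposition 3.** *A difference system on a graph with $q$ vertices and $M$ edges can be decided in time $2^M\operatorname{poly}(q,N)$, using MLE calls of size $\operatorname{poly}(q,N)$. The design in each call is that graph together with small components. The polynomials do not depend on the graph.*

*Proof.* **Step 1: approximate indicators.** Let $\kappa=1/(2N)$ and $\tau=\kappa/(4q)$. Write $\operatorname{dist}_e(\eta)$ for the distance from $\eta$ to $\kappa A_e\subset[-1/2,1/2]$.

Let $d$ be an integer to be chosen. Select $T_e\subset\{0,\dots,d\}$ to contain every $i$ with $\operatorname{dist}_e(\operatorname{logit}(i/d))\le1.4\tau$ and no $i$ for which this distance is at least $1.6\tau$. With $p=w/(1+w)$ and $w=\exp(\eta)$, define the Bernstein polynomial

$$P_e(p)=\Pr\{\operatorname{Bin}(d,p)\in T_e\}.$$

We have $dp/d\eta>0.19$ on $[-1,1]$. A separation of $0.4\tau$ in $\eta$ there gives a separation of at least $\tau/14$ in $p$. Put $\omega=2\exp(-d\tau^2/98)$. By Hoeffding's inequality,

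$$P_e\ge1-\omega\ \text{ if }\operatorname{dist}_e(\eta)\le\tau,\qquad P_e\le\omega\ \text{ if }\operatorname{dist}_e(\eta)\ge2\tau.$$

The observations that create $P_e$ also contribute their own sharply peaked likelihood, which must be cancelled. For this we use the truncated negative binomial series, familiar from Daubechies (1988). Let $\zeta=(2p-1)^2$ and

$$S(p)=\sum_{i=0}^d\binom{2d+i-1}{i}\zeta^i.$$

Then $0\le S\le8^d$, and

$$(1-\zeta)^{2d}S(p)=\Pr\{\operatorname{Bin}(3d,\zeta)\le d\}.$$

For $|\eta|\le1$ we have $\zeta<2/9$, so this probability is at least $1/3$ by Markov's inequality. Hence, provided $\omega\le1/2$, the function $\Psi_e=(1-\zeta)^{2d}SP_e$ satisfies

$$0\le\Psi_e\le1,\qquad \Psi_e\ge\tfrac16\ \text{ if }\operatorname{dist}_e\le\tau,\qquad \Psi_e\le\omega\ \text{ if }\operatorname{dist}_e\ge2\tau. \tag{4.2}$$

**Step 2: the data.** Place $D=4d$ observations in each cell, $2d$ of them successes. Use covariates $x_i=c_1i/D^2$ for $i=1,\dots,D$, where $c_1\le\min(1/2,1/|\beta_1|)$ is a positive rational constant. Then

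$$\tfrac13\le Q_x(w)/(1+w)^D\le3\qquad(w\ge0).$$

Since $SP_e$ has degree at most $3d$ in $p$, the function $R_e(w)=(1+w)^DS(p)P_e(p)$ is a polynomial in $w$ of degree at most $D$. Its coefficients are at most $2^{7d}$ in absolute value.

Choose a positive rational $z=2^{-O(d\log(2d))}$ so small that Proposition 2 applies to every $zR_e$ and that $z8^d\le1/6$. Then $0\le zR_e\le Q_x/2$ on $[0,\infty)$.

For a set $F$ of cells, let $I_F$ be the value of $I$ with $Q_e=Q_x-zR_e$ on $F$ and $Q_e=Q_x$ elsewhere. Inclusion and exclusion gives the exact identity

$$\sum_F(-1)^{M-|F|}I_F=E\prod_e\frac{z\,w_e^{2d}R_e(w_e)}{Q_x(w_e)\{Q_x(w_e)-zR_e(w_e)\}}.$$

Now $w^{2d}R_e/(1+w)^{2D}=16^{-d}\Psi_e$. So the right side equals $(z16^{-d})^MV$, where

$$9^{-M}E\prod_e\Psi_e(\eta_e)\le V\le18^ME\prod_e\Psi_e(\eta_e).$$

**Step 3: the gap.** Always $V\le18^M$.

Suppose the system has a solution. Translate it so that one $z_v$ is zero; then $|\kappa z_v|\le q$ for all $v$. On the box $|U_v-\kappa z_v|\le\tau/2$, every $\operatorname{dist}_e(\eta_e)$ is at most $\tau$. By (4.2),

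$$V\ge\alpha:=54^{-M}\tau^q2^{-Cq^3}.$$

Conversely, suppose some real vector $U$ has $\operatorname{dist}_e(\eta_e)<2\tau$ in every cell. Choose $a_e\in A_e$ with $|\eta_e-\kappa a_e|<2\tau$. The signed sum of the $\eta_e$ around any cycle is zero. The signed sum of the $a_e$ is therefore an integer of modulus less than $2\tau q/\kappa=1/2$, and so it is zero. Hence the $a_e$ are the differences of an integer solution.

So if there is no solution, some factor $\Psi_e$ is at most $\omega$ at every $U$, and $V\le18^M\omega$.

**Step 4: the decision.** Let $V_0$ be the value of $V$ for the solvable system with all $A_e=\{0\}$. Take $d=\operatorname{poly}(q,N)$ such that $\omega\le\alpha^2/(4\cdot18^{2M})$. Then $V/V_0\ge\alpha18^{-M}$ if the given system is solvable, and $V/V_0\le\alpha18^{-M}/4$ otherwise.

The ratio $V/V_0$ is determined by $2^{M+1}$ numbers $I_F/L_0$, and $L_0$ cancels. Each $I_F$ is at most $6^M$, while $z$ and $\alpha$ are at least $2^{-\operatorname{poly}(q,N)}$. Thus (∗) with $b=\operatorname{poly}(q,N)$ separates the two cases. ∎

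Let $\mathcal G$ be a class of bipartite graphs whose sides are marked female and male. A data set is *of class $\mathcal G$* if every connected component of its design graph belongs to $\mathcal G$. The number of observations in a cell is unrestricted.

**Theorem 2.**

*(a) Let $\mathcal G$ be recursively enumerable and closed under subgraphs, and assume FPT ≠ W[1]. The MLE of data of class $\mathcal G$ can be computed in time polynomial in $s$ if and only if $\mathcal G$ has bounded treewidth.*

*(b) Assume ETH. There is no algorithm with running time $g(k)s^{o(k)}$, $g$ computable, for data whose components have at most $k$ females and $k$ males. The same holds for data whose components are subgraphs of the $k\times k$ grid.*

*Proof.* Sufficiency in (a) is Theorem 1.

We encode grid labelling, with $k,N\ge2$, as a difference system. Give vertex $v=(i,j)$ the colour $\pi(v)=(i\bmod2)+2(j\bmod2)$. On the edge $vv'$, require

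$$z_v-z_{v'}\in\{aN^{\pi(v)}-a'N^{\pi(v')}:(a,a')\text{ is permitted on }vv'\}.$$

These integers have modulus at most $N^4$. A valid labelling $(a_v)$ gives the solution $z_v=a_vN^{\pi(v)}$.

Conversely, given a solution, choose for each edge a permitted pair representing its difference. This assigns a label to each end of each edge. Sum the differences around a unit square. Its corners have four different colours, so

$$d_0+d_1N+d_2N^2+d_3N^3=0,$$

where $d_i$ is the difference of the two labels at the corner of colour $i$. Since $|d_i|<N$, all the $d_i$ vanish. The edges at any vertex are linked to each other through unit squares, so all labels at that vertex agree. This gives a valid labelling.

Now suppose that $G$ has the grid as a minor. Keep a spanning tree of each branch set and one connecting edge for each grid edge. Require difference zero on the tree edges. Put the sets above on the connecting edges, negated where the orientation requires it. This is an equivalent difference system on a connected subgraph of $G$.

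If $\mathcal G$ has unbounded treewidth, Fact 1 lets us find such a $G\in\mathcal G$ in time depending only on $k$. Since $G$ contains a cycle, the designs of all small components belong to $\mathcal G$. By Proposition 3, a polynomial MLE algorithm would solve grid labelling in time $g(k)N^{O(1)}$. Fact 2 now gives (a). Taking $G$ to be the grid itself gives the second assertion of (b).

For the first assertion of (b), take a $k$-clique instance on $\{1,\dots,N\}$. Use females $f_0,\dots,f_k$ and males $m_0,\dots,m_k$. With $B=N+1$ and $i,j\ge1$, set

$$A_{f_0m_0}=\{0\},\qquad A_{f_im_0}=\{1,\dots,N\},\qquad A_{f_0m_j}=\{B,2B,\dots,NB\}.$$

Let $A_{f_im_j}$ consist of the numbers $a+a'B$, where $a=a'$ if $i=j$, and $a$ is adjacent to $a'$ otherwise.

After translating so that $z_{f_0}=0$, the displayed constraints give $z_{f_i}=a_i$ and $z_{m_j}=-a_j'B$ with $a_i,a'_j\in\{1,\dots,N\}$. The remaining constraints say that $a_i=a_i'$ and that $a_1,\dots,a_k$ form a clique. Proposition 3 and Fact 2 complete the proof. ∎

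Both families in (b) have treewidth at most $k$, so the exponent in Theorem 1 is optimal up to a constant factor.

### 4.6 Designs with Bounded Replication

Proposition 3 uses many observations per cell. We now use only a bounded number per animal.

Let $(H,K)$ be an instance from Fact 3, with $M$ edges and no isolated vertices. Take a female for each vertex of $H$ and a male for each edge, and pair the male with the two endpoints. Give one of these two cells the target $a_e=0$ and the other the target $a_e=1$. Every cell contains $r=\lceil5/\gamma\rceil$ groups of four observations. Thus $n=8rM$ and $q\le3M$, and each animal appears at most $\Delta=4r\max(\Delta_0,2)$ times.

For $a\in\{0,1\}$ and $w=\exp(\eta)$, let

$$\chi_a(\eta)=\frac{(w^2-2w\cosh a+1)^2}{(1+w)^4}.$$

This function takes values in $[0,1]$, tends to one at $\pm\infty$, and vanishes only at $\eta=\pm a$. It is at most $C$ times the squared distance from $\eta$ to $\{\pm a\}$.

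For $0<\mu<1$, define the quartic polynomial $W_e(w)=(1+w)^4\{\chi_{a_e}(\eta)+\mu\}$. Fix a positive rational $\lambda\le\exp(-4|\beta_1|)/2$. For a group in cell $e$ with covariates $x$, put

$$Q_{x,z}=(1-z)Q_x+z\lambda W_e. \tag{4.3}$$

Let $\Phi(z)$ be the value of $I$ when $Q_e$ is the product of (4.3) over the groups of cell $e$. Here $\theta$ is any point as in Section 4.4, and $L_0=L(\theta;0)$.

**Proposition 4.** *There are constants $\mu>0$ and $R>1$, and a threshold $T\ge2^{-CM}$ computable in polynomial time, such that the following hold for all responses and all covariates.*

*(i) $\Phi$ is holomorphic in a neighbourhood of $|z|\le R$, and $|\Phi|\le2^{CM}$ on that disc.*

*(ii) If the maximum cut is at least $K$, then $\Phi(1)\ge2T$. If it is at most $K-\gamma M$, then $\Phi(1)/L_0\le T$.*

*Proof.* We begin with (ii), using constants $c$ and $C$ that do not depend on $\mu$. We have

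$$\lambda^{2rM}\Phi(1)=E\prod_e\frac{w_e^{y_e}}{(1+w_e)^{4r}}\{\chi_{a_e}(\eta_e)+\mu\}^{-r}.$$

The first factor in each cell is at most one, and it is at least $c^r$ when $|\eta_e|\le2$.

Suppose there is a cut of size at least $K$. Give each female the value $0$ or $1$ according to her side. Give each male the value of his partner in the cell with target $0$. Then at least $M+K$ cells have $\chi=0$.

On a box of side $\sqrt\mu$ centred at this point, those cells have $\chi+\mu\le C\mu$. The others have $\chi+\mu\le2$. The box has probability at least $(c\sqrt\mu)^{3M}$. Therefore

$$\lambda^{2rM}\Phi(1)\ge c^{rM}\mu^{-r(M+K)+3M/2}. \tag{4.4}$$

Suppose instead that every cut has size at most $K-\gamma M$. Fix any real $U$. Call a cell *tight* if $\eta_e$ is within $\gamma/4$ of $\pm a_e$. Let $M_2$ count the edges of $H$ whose two cells are both tight. For such an edge $ff'$, the number $|U_f-U_{f'}|$ is within $\gamma/2$ of one.

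Cut the females by the parity of $\lfloor U_f+\xi\rfloor$, with $\xi$ uniform on $[0,1]$. Each of these $M_2$ edges is cut with probability at least $1-\gamma/2$. It follows that $M_2\le K-\gamma M/2$.

At most $M+M_2$ cells are tight, and the others have $\chi\ge c$. Using $L_0\ge c^{rM}$, we obtain

$$\lambda^{2rM}\Phi(1)/L_0\le C^{rM}\mu^{-r(M+K)+r\gamma M/2}. \tag{4.5}$$

Since $r\gamma\ge5$, the bound (4.4) exceeds the bound (4.5) by a factor of at least $\{(c/C)^r/\mu\}^M$. Choose a rational $\mu\le(c/C)^r/2$, and let $T$ be $\lambda^{-2rM}$ times the right side of (4.5) or, if larger, half the right side of (4.4). This proves (ii).

For (i), write $Q_{x,z}=Q_x(1-z\psi)$ with $\psi=1-\lambda W_e/Q_x$. For $w\ge0$ we have $0\le\psi\le1-\mu'$, where $\mu'=\lambda\mu\exp(-4|\beta_1|)$. Let $R=1+\mu'/2$. For $|z|\le R$,

$$|Q_{x,z}(w)|\ge\tfrac12\mu'Q_x(w)\ge c\mu'(1+w)^4.$$

The integrand defining $\Phi$ is thus holomorphic in $z$ and uniformly bounded by $2^{CM}$. ∎

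**Theorem 3.** *Consider data in which each animal appears in at most $\Delta$ observations.*

*(a) Computing the MLE to $b$ bits is NP-hard under polynomial-time Turing reductions.*

*(b) Under Gap-ETH there is $c>0$ such that no algorithm does so in time $\operatorname{poly}(s)\,2^{cb}$.*

*Proof.* Use the design above with $\theta=\theta^*$, any responses, and covariates $(-3/5,-1/5,1/5,3/5)$ in every group. By Proposition 2, the polynomials (4.3) are admissible for $0\le z\le\rho$, where $\rho<R-1$ is a positive rational constant. Hence (∗) evaluates $\Phi(z)/L_0$ on that interval.

By Proposition 4(i) and Lemma A.2, $O(M)$ such values, each to $O(M)$ bits, determine $\Phi(1)/L_0$ within $T/4$. Since $L_0\le1$, Proposition 4(ii) then decides the cut problem.

The reduction makes polynomially many MLE calls, each of size $\operatorname{poly}(M)$ and with $b\le CM$. Both assertions follow from Fact 3. ∎

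Together with the randomized algorithm of Section 2.2, part (b) shows that polynomial dependence on $1/\varepsilon$ is the correct order, under randomized Gap-ETH.

### 4.7 Data Simulated from the Model

Proposition 4 holds for all responses and covariates. This allows us to draw them at random.

Fix a rational $\theta$ with $\beta_1\ne0$ and positive variances. Given a design and $b$, a *simulated data set* is obtained as follows. Draw the $x_j$ independently and uniformly from $[-1,1]$, draw $y$ from (1.1) at $\theta$, and truncate the covariates to $b$ binary places.

**Theorem 4.** *Suppose that a polynomial-time algorithm has the following property. For every $b$ and every design with at most $\Delta$ observations per animal, it evaluates $\ell(\theta)$ within $2^{-b}$ with probability at least $1-n^{-2}$ on a simulated data set. Then NP ⊆ BPP.*

*Proof.* Take the design of Section 4.6 and draw $(x,y)$ from the model. With probability $1-O(n^{-3})$, the covariates in every group are at least $n^{-4}$ from each other and from $\pm1$. Call this event $\mathcal E$.

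Apply Proposition 2 with $\delta=n^{-7}$. On $\mathcal E$, for $0\le z\le\rho=cn^{-28}$, the polynomials (4.3) are constant multiples of those of covariates $x(z)$ with $|x_j(z)-x_j|\le n^{-7}$.

We compare the law of $(x(z),y)$ with the model. Describe a group by the four nonconstant coefficients of $Q_x$. In these coordinates, the map $x\mapsto x(z)$ is affine and injective, with determinant $1+O(z)$. It also preserves the order of the four covariates.

The change of variables from covariates to coefficients has Jacobian proportional to

$$\prod_i\exp(\beta_1x_i)\prod_{i<j}|\exp(\beta_1x_i)-\exp(\beta_1x_j)|.$$

This changes by a factor $1+O(n^{-3})$ between $x$ and $x(z)$. Multiplying over groups, the density of $x(z)$ on $\mathcal E$ is at most $1+O(n^{-2})$ times the uniform density.

Also $\Pr(y\mid x)\le\exp(Cn^{-6})\Pr(y\mid x(z))$ by Lemma A.1. So, for large $n$, the probability that $\mathcal E$ holds and the algorithm fails on the truncation of $(x(z),y)$ is at most $2n^{-2}$.

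By Lemma A.2, $O(n)$ values of $\Phi$ on $[0,\rho]$, each to $O(n\log n)$ bits, determine $\Phi(1)$ within $T/4$. The algorithm and (4.1) supply all of these values with probability $1-O(1/n)$. Since $\Phi(1)\le\Phi(1)/L_0$, Proposition 4(ii) decides the cut problem.

Polynomially many random bits suffice to simulate $(x,y)$ to the required accuracy. Since $x(z)$ has bounded marginal densities on $\mathcal E$, polynomially many guard digits determine its truncation except with exponentially small probability. ∎

## 5 Case Studies

**Lung cancer data.** Treat studies as females and study-by-smoking groups as males. The model is then (1.1), and the design graph is a forest. By Theorem 1, the MLE over a fixed box is computable in time polynomial in the number of subjects and digits.

**Salamander data.** Each experiment has 20 females and 20 males. Independent repetition of the experiment keeps the treewidth at most 20, so Theorem 1 applies, although its exponent is impractically large. Enlarging the experiment is different. Once a continuous covariate is recorded, Theorem 2 covers every recursively enumerable, subgraph-closed family of pairing plans whose treewidth grows, including plans with at most three partners per animal.

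**Stochastic approximation.** Suppose an iterative method has steps of polynomial cost. Suppose also that after $t$ steps it is within $\operatorname{poly}(s)\,t^{-a}$ of the MLE, with probability at least $2/3$, on the data sets used in Theorem 3. It then reaches $b$ bits in time $\operatorname{poly}(s)\,2^{b/a}$. Under randomized Gap-ETH, this forces $a\le1/c$. The rate $t^{-1/2}$ pursued by Chang (2007) may be improvable to another power, but no acceleration scheme can make it geometric in general.

## 6 Future Work

The lower bounds use the rational form of the logit link and a finely specified covariate. We have not proved them for probit or Poisson responses, or for models with only indicator covariates, such as the original salamander model.

Theorem 4 concerns the likelihood on a worst-case design. Its analogues for the MLE and for a random design remain open.

The constant $c$ obtained in Theorem 3 is very small. The best possible power of $1/\varepsilon$ is unknown, and finding it would show how much room there is for improving on Monte Carlo methods.

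## Appendix A: Some Analytic Bounds

**Lemma A.1.** *Uniformly on $\Theta$:*

- *$2^{-Cn}\le L\le1$;*
- *the first two derivatives of $\ell$ in $\theta$ are $O(n^3)$;*
- *$|\partial\ell/\partial x_j|\le|\beta_1|$.*

*For $y\in\{0,1\}$ and $|\operatorname{Im}\eta|\le1$, the function $\exp(y\eta)/(1+\exp\eta)$ and its logarithmic derivative have modulus at most two.*

*Proof.* The negative logarithm of each Bernoulli factor is at most $\log2+|\eta|$. Jensen's inequality gives the lower bound on $L$.

Let $\xi\in\mathbb R^q$ be the standardized effects and $g(\theta,\xi)$ the conditional log-likelihood. Then $|\nabla g|\le Cn(1+|\xi|)$ and $\|\nabla^2g\|\le Cn(1+|\xi|^2)$. Also

$$\nabla\ell=E(\nabla g\mid y),\qquad\nabla^2\ell=E(\nabla^2g\mid y)+\operatorname{Cov}(\nabla g\mid y).$$

Since $E\{\exp(|\xi|^2/4)\mid y\}\le2^{Cn+q/2}$, Jensen's inequality gives $E(|\xi|^2\mid y)\le Cn$. The derivative bounds follow. The bound in $x_j$ follows from $|\partial g/\partial x_j|\le|\beta_1|$.

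The last assertion follows from

$$|1+\exp\eta|\ge\{1+\exp(\operatorname{Re}\eta)\}\cos(\operatorname{Im}\eta/2).\qquad∎$$

**Lemma A.2.** *Let $0<\rho\le1$ and $R>1+\rho$. Let $F$ be holomorphic in a neighbourhood of $|z|\le R$, with $|F|\le A$ on that disc. Let $P$ be the polynomial of degree less than $k$ that interpolates values of $F$ at $z_i=\rho i/k$, $i=1,\dots,k$, each with error at most $\epsilon$. Then, for $0\le z\le1$,*

$$|F(z)-P(z)|\le\frac{AR}{R-1}(R-\rho)^{-k}+\epsilon\,(6/\rho)^k.$$

*Proof.* Put $\Omega(z)=\prod_i(z-z_i)$. For exact values, Hermite's formula gives the error

$$\frac1{2\pi i}\oint_{|\zeta|=R}\frac{\Omega(z)F(\zeta)}{\Omega(\zeta)(\zeta-z)}\,d\zeta.$$

Here $|\Omega(z)|\le1$ and $|\Omega(\zeta)|\ge(R-\rho)^k$, which gives the first term.

The absolute values of the Lagrange basis polynomials at $z$ sum to at most

$$\sum_{i=1}^k\frac{(k/\rho)^{k-1}}{(i-1)!(k-i)!}=\frac{(2k/\rho)^{k-1}}{(k-1)!}\le(6/\rho)^k.$$

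This gives the second term. ∎

## Appendix B: The Calibration Data

**Lemma B.1.** *There is a data set of small components, whose covariates in four components are shifted by $v_1,\dots,v_4$, with the following property. Its log-likelihood $h(\theta,v)$ has, at $v=0$, a unique maximizer $\theta'$ in $\Theta$. This point is interior and has $\beta_1'\ne0$. At $(\theta',0)$, the matrix $\nabla^2h$ is negative definite and $\partial_v\nabla h$ is invertible.*

*Proof.* Fix an interior point $\theta^\circ$ with $\beta_1^\circ\ne0$. Consider three experiments, each with a common covariate $x$: a single pairing, one female with two males, and one male with two females. Let $p_0$, $p_1$, $p_2$ be the respective probabilities that all responses are successes. They are real analytic in $x$.

As $\beta_1x\to-\infty$, dominated convergence gives

$$\begin{aligned}
\log p_0&=\beta_0+\beta_1x+(\sigma_f^2+\sigma_m^2)/2+o(1),\\
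\log p_1&=2\log p_0+\sigma_f^2+o(1),\\
\log p_2&=2\log p_0+\sigma_m^2+o(1).
\end{aligned} \tag{B.1}$$

The remainders have $\theta$-gradients of order $|x|\exp(\beta_1x)$. As $\beta_1x\to+\infty$, each $\nabla\log p_a$ tends to zero. Two consequences follow.

First, suppose $\theta\in\Theta$ gives the same three functions of $x\in(-1,1)$ as $\theta^\circ$. By analyticity they agree on $\mathbb R$. Monotonicity of $p_0$ gives the sign of $\beta_1$, and (B.1) then gives $\theta=\theta^\circ$.

Second, suppose that for some $d\in\mathbb R^4$, each $d^T\nabla\log p_a(x;\theta^\circ)$ is constant on $(-1,1)$. By analyticity and the limit as $\beta_1x\to+\infty$, each is identically zero. Differentiating (B.1) gives $d=0$, because both variances are positive. Hence each of the families

$$\{\nabla\log p_a(x;\theta^\circ)\}\quad\text{and}\quad\{\partial_x\nabla\log p_a(x;\theta^\circ)\},$$

indexed by $a$ and by rational $x\in(-1,1)$, spans $\mathbb R^4$.

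Using the first family, choose finitely many experiments whose total Fisher information at $\theta^\circ$ is nonsingular. They distinguish $\theta^\circ$ from all other points in some open neighbourhood. By the first consequence and compactness, finitely many more distinguish it from the rest of $\Theta$. Their expected log-likelihood $\bar h$ under $\theta^\circ$ then has a unique, nondegenerate maximum at $\theta^\circ$.

For each of these experiments and each outcome $y$, take $\lfloor\Lambda\Pr_{\theta^\circ}(y)\rfloor$ copies with that outcome. Add four all-success experiments whose vectors in the second family are linearly independent, and shift their covariates by $v_1,\dots,v_4$.

As $\Lambda\to\infty$, the function $h(\cdot,0)/\Lambda$ converges to $\bar h$ in $C^2(\Theta)$. For a large fixed $\Lambda$, its maximizer $\theta'$ is therefore unique, nondegenerate and close to $\theta^\circ$. The columns of $\partial_v\nabla h$ are the four chosen vectors, evaluated at $\theta'$. They remain linearly independent by continuity. ∎
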